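\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\arccot}{\operatorname{arccot}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On operators that are compositions\\ of averaged or proximal mappings}
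\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Convergence proofs for splitting methods rely on theorems stating that certain
compositions are averaged or conically nonexpansive. We study the inverse problem:
which nonlinear operators are such compositions, once auxiliary variables are allowed?
When these variables are eliminated at equilibrium, we answer the question up to an
arbitrarily small change of the parameters. For general factors, the known composition
inequality is the only constraint. For proximal mappings and gradient steps, it is the
zero-angle case of an addition law for angles, and we prove that this law is complete.
We also obtain sharp factorizations on an invariant subspace. In that sense, the
averaged operators are exactly the compositions of firmly nonexpansive operators, and
all $L$-Lipschitz operators are compositions of $m\ge3$ proximal mappings if and only if
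$L\le\cos^m(\pi/m)$. In particular, every Banach contraction agrees on a given bounded
set with one sweep of a cyclic projection method.
\end{abstract}

\section{Introduction}

Throughout,
\[
\boxed{\text{$X$ is a nonzero real Hilbert space.}}
\]
Let $\alpha>0$. An operator $R$ on a Hilbert space is $\alpha$-\emph{conically
nonexpansive} if $R=(1-\alpha)\Id+\alpha N$ with $N$ nonexpansive. It is
$\alpha$-\emph{averaged} if also $\alpha<1$, and \emph{firmly nonexpansive} if
$\alpha=\frac12$. We say that $R$ is of \emph{gradient type} if it is the gradient of a
real function. Gradient steps are examples, and the firmly nonexpansive operators of
gradient type are precisely the proximal mappings \cite{Moreau}.

Our subject is the composition
\begin{equation}\label{e:comp}
R=R_m\cdots R_1,\qquad\text{$R_k$ is $\alpha_k$-conically nonexpansive},\qquad
\nu_k=\tfrac{1-\alpha_k}{\alpha_k}.
\end{equation}
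Under a condition on the parameters, $R$ is $\alpha$-conically nonexpansive with
\begin{equation}\label{e:known}
\frac{\alpha}{1-\alpha}=\sum_{k=1}^m\frac{\alpha_k}{1-\alpha_k}.
\end{equation}
For averaged factors see \cite{OY,CY}. The conic case is due to Giselsson and Moursi
\cite[Theorem~4.7]{GM} and to Bartz, Dao and Phan \cite{BDP}. A typical convergence proof
retains this conclusion and forgets that $R$ was a composition. We ask how much is lost in
doing so. For two averaged factors the constant in \eqref{e:known} is optimal \cite{HRY},
and the action of a composition on a \emph{pair} of points can be read off a planar picture
\cite{RHY}, \cite[Section~8]{GM}. These results do not say which operators are compositions.
Nor can they distinguish proximal factors from firmly nonexpansive ones, since every
monotone set with two elements is cyclically monotone.

On a fixed space there are obstructions of a different kind; for example, compositions of
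firmly nonexpansive operators on $\RR$ are nondecreasing. We therefore let $R$ act on
$X\oplus Y$, and call an operator $T$ on $X$ a \emph{reduction} of $R$ if
\[
R(x,w(x))=(Tx,w(x))
\]
for some mapping $w$. If $w=0$, then $X$ is invariant and $T$ is a \emph{restriction} of $R$.
A reduction is a nonlinear Schur complement. It preserves the inner products of
displacements with each other and with points. Hence, characterizing reductions amounts
to finding all constraints that compositions place on these inner products.

Our main result, Theorem~\ref{t:main}, gives this characterization, up to an arbitrarily
small increase of the $\alpha_k$ that cannot be avoided in general. For general factors, the
inequality behind \eqref{e:known} is sufficient as well as necessary. For factors of
gradient type, the necessary and sufficient condition is a family of inequalities indexed
by Laplacians of directed graphs. Their coefficients $\kappa(t)$ obey
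\begin{equation}\label{e:law}
\arccot\frac{\kappa(t)}{t}=\sum_{k=1}^m\arccot\frac{\nu_k}{t},
\end{equation}
where $t$ measures the asymmetry of the Laplacian. Letting $t\downarrow0$ in \eqref{e:law}
recovers \eqref{e:known}.

This leads to a scale of properties between monotonicity and cyclic monotonicity, which we
call $\theta$-cyclic monotonicity. By Theorem~\ref{t:finite}, the reductions of finite
compositions of proximal mappings are exactly the reflected resolvents of Lipschitz
continuous operators that are $\theta$-cyclically monotone for some $\theta>0$. By
Theorem~\ref{t:count}, the critical angle for $m$ factors is $\pi/m$.

Theorem~\ref{t:restr} concerns restrictions, for which the iterates of $T$ are iterates of
$R$. Every averaged operator is a restriction of a composition of firmly nonexpansive
operators. Every Banach contraction is a restriction of a composition of proximal mappings
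and, on bounded sets, of projections onto convex sets. The threshold for $m$ factors is
$\cos^m(\pi/m)$ in each case. Thus three projections already reproduce every operator with
Lipschitz constant below $1/8$ on a bounded set. This complements the theorem of Baillon,
Combettes and Cominetti \cite{BCC} that cycles of three projections have no variational
characterization.

The closest factorization results that we know are linear. Products of orthogonal
projections were characterized for matrices in \cite{KW}, and for operators of norm less
than one in \cite{Oik}. Their numerical range lies in a sector with vertex $1$
\cite{DD,BS}. Operations that preserve proximal mappings are studied in \cite{Comb}.
Several of our tools come from elsewhere. Laplacians serve as multipliers in stability
theory \cite{WB}, and their angles are matrix phases in the sense of \cite{WCKQ}. Earlier
intermediate notions of monotonicity are $n$-cyclic monotonicity \cite{Asp} and
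angle-boundedness \cite{BB,BH}. An auxiliary variable that is returned unchanged resembles
a catalyst in quantum information \cite{JP}. The rotation in $X^2$ used in
Section~\ref{s:restr} is modelled on the continuous contractions of \cite{Alex,BezCon}.

\subsection*{Organization and notation}
Section~\ref{s:aux} collects the tools. The main theorem is proved in Section~\ref{s:main}
and specialized in Section~\ref{s:special}. Section~\ref{s:restr} treats restrictions, and
two auxiliary proofs are placed in the appendices. We write $J_A=(\Id+A)^{-1}$ and
$R_A=2J_A-\Id$, and $\arccot$ takes values in $\left]0,\pi\right[$. For other notation see
\cite{BC}.

\section{Facts and auxiliary results}\label{s:aux}

Let $D$ be a set, let $H$ be a real Hilbert space, and let $u,v\colon D\to H$. For a real
matrix $\Gamma$ indexed by a finite set $F\subseteq D$, put
\[
\Gamma[u,v]=\sum_{x,y\in F}\Gamma_{xy}\scal{u(x)}{v(y)},\qquad \Gamma[u]=\Gamma[u,u].
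\]
Such a matrix $\Lambda$ is a \emph{Laplacian on $D$} if its row and column sums vanish and
$\lambda_{xy}:=-\Lambda_{xy}\ge0$ for $x\ne y$. In that case
\begin{equation}\label{e:lap}
\Lambda[u,v]=\sum_{x\ne y}\lambda_{xy}\scal{u(x)}{v(x)-v(y)},\qquad
\Lambda[u]=\tfrac12\sum_{x\ne y}\lambda_{xy}\norm{u(x)-u(y)}^2,
\end{equation}
and neither quantity changes when constants are added to $u$ or $v$. The weights
$\lambda_{xy}$ form a circulation, so they decompose into directed cycles. Hence the set
$\{(v(x),u(x))\mid x\in D\}$ is cyclically monotone if and only if $\Lambda[u,v]\ge0$ for all
Laplacians. It is monotone if and only if this holds for all symmetric Laplacians. The latter
are the nonnegative combinations of \emph{edge Laplacians}, for which
$\Lambda[u,v]=\scal{u(x)-u(y)}{v(x)-v(y)}$.

\begin{fact}[interpolation]\label{f:int}
Let $u,v\colon D\to H$, let $\alpha>0$, and set $\nu=(1-\alpha)/\alpha$. There is an
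$\alpha$-conically nonexpansive $R\colon H\to H$ with $R\circ u=v$ if and only if
\begin{equation}\label{e:int}
\Lambda[u-v,\;u+v-\nu(u-v)]\ge0
\end{equation}
for every symmetric Laplacian $\Lambda$ on $D$. There is such an $R$ of gradient type if and
only if \eqref{e:int} holds for every Laplacian on $D$.
\end{fact}
\begin{proof}
This is standard; compare \cite{THG}. Set $\gamma=1/(2\alpha)$ and $a=u-v$. Then
\eqref{e:int} reads $\Lambda[a,u-\gamma a]\ge0$. An operator $R$ is $\alpha$-conically
nonexpansive if and only if $\Id-R$ is $\gamma$-cocoercive, that is, the Yosida approximation
of index $\gamma$ of a maximally monotone $B$. It is of gradient type exactly when $B$ is a
subdifferential. Moreover, $R\circ u=v$ means that $a(x)\in B(u(x)-\gamma a(x))$ for all $x$.
Finally, every monotone set lies in the graph of a maximally monotone operator, and every
cyclically monotone set lies in the graph of the subdifferential of a proper lower
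semicontinuous convex function. See \cite[Chapters~18, 20, 22 and~23]{BC}.
\end{proof}

Write a Laplacian as $\Lambda=S+K$, with $S$ symmetric and $K$ skew. By \eqref{e:lap}, $S$ is
positive semidefinite, and a vector in $\ker S$ takes equal values at $x$ and $y$ whenever
$\lambda_{xy}>0$. Such a vector lies in $\ker\Lambda$, hence in $\ker K$. Therefore
\[
\Lambda=S^{1/2}(I+Z)S^{1/2}
\]
for a unique skew matrix $Z$ vanishing on $\ker S$. The \emph{angle} of $\Lambda$ is
$\angle\Lambda=\arctan\norm Z$. Equivalently, $\tan\angle\Lambda$ is the least $c\ge0$ such that
$|K[u,v]|\le c\,\Lambda[u]^{1/2}\Lambda[v]^{1/2}$ for all real-valued $u,v$. This shows that
merging indices does not increase the angle, so repeated points cause no difficulty below.

\begin{definition}
Let $\theta\in\left[0,\pi/2\right[$. An operator $B\colon X\rightrightarrows X$ is
\emph{$\theta$-cyclically monotone} if $\Lambda[b,p]\ge0$ for every Laplacian $\Lambda$ on the
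graph of $B$ with $\angle\Lambda\le\theta$. Here $p$ and $b$ are the first and second
coordinates on the graph.
\end{definition}

For $\theta=0$ this is monotonicity, and it holds for all $\theta$ exactly when $B$ is cyclically
monotone. The property is preserved by sums and positive multiples. It is also preserved by
inversion, since $\angle\Lambda^{\top}=\angle\Lambda$.

\begin{example}\label{ex:IN}
Let $B=\alpha\Id+\beta N$, with $N$ nonexpansive and $0<\beta<\alpha$. Then $B$ is
$\arccos(\beta/\alpha)$-cyclically monotone, because
$|\Lambda[N,\Id]|\le\norm{I+Z}\,\Lambda[N]^{1/2}\Lambda[\Id]^{1/2}\le\Lambda[\Id]/\cos\angle\Lambda$.
\end{example}

The next lemma is in the spirit of the Baillon--Haddad theorem \cite{BH}.

\begin{lemma}\label{l:BH}
Let $\theta>0$, and let $M\colon X\to X$ be Lipschitz continuous and $\theta$-cyclically
monotone. Then there is $c>0$ such that $\Lambda[M,\Id]\ge c\,\Lambda[M]$ for every Laplacian on
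$X$ with $\angle\Lambda\le\theta/2$.
\end{lemma}
\begin{proof} See Appendix~\ref{a:BH}. \end{proof}

From now on $m\ge2$, and $\nu=(\nu_1,\dots,\nu_m)$ is as in \eqref{e:comp}. For a scalar
$\varepsilon$, the vector $\nu+\varepsilon$ has entries $\nu_k+\varepsilon$. For mappings
$a_1,\dots,a_m\colon D\to H$, set
\begin{equation}\label{e:Q}
Q^\nu_\Lambda(a)=\sum_k\nu_k\Lambda[a_k]+2\sum_{j<k}K[a_k,a_j].
\end{equation}
This is linear in $\Lambda$ and nondecreasing in each $\nu_k$.

\begin{lemma}\label{l:sum}
Let $u_0,\dots,u_m\colon D\to H$, and set $a_k=u_{k-1}-u_k$. Then
\[
\sum_k\Lambda[a_k,\;u_{k-1}+u_k-\nu_ka_k]=\Lambda[u_0-u_m,\;u_0+u_m]-Q^\nu_\Lambda(a).
\]
\end{lemma}
\begin{proof}
Substitute $u_{k-1}+u_k=u_0+u_m-\sum_{j<k}a_j+\sum_{j>k}a_j$, and use
$\Lambda[a_k,a_j]-\Lambda[a_j,a_k]=2K[a_k,a_j]$.
\end{proof}

Our hypothesis on the parameters is
\begin{equation}\label{e:H}\tag{H}
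\sum_k\nu_k\sigma_k^2>0\quad\text{for all $\sigma\in\RR^m\smallsetminus\{0\}$ with }\sum_k\sigma_k=0.
\end{equation}
Under \eqref{e:H}, define
\[
\kappa(0)=\min\Big\{\sum_k\nu_k\sigma_k^2\;\Big|\;\sum_k\sigma_k=1\Big\}.
\]
The minimizer satisfies $\nu_k\sigma_k=\kappa(0)$ for all $k$. Thus $\kappa(0)=0$ if some
$\nu_k$ vanishes, and $1/\kappa(0)=\sum_k1/\nu_k$ otherwise. For $t>0$, define
\[
\vartheta(t)=\sum_k\arccot(\nu_k/t),\qquad
\kappa(t)=t\cot\vartheta(t)\quad\text{if }\vartheta(t)<\pi.
\]
A Laplacian is \emph{admissible} if $\vartheta(t)<\pi$ for every positive eigenvalue $t$ of
$|Z|=(Z^{\top}Z)^{1/2}$. For an admissible Laplacian we put
\[
\Lambda_\kappa=S^{1/2}\kappa(|Z|)S^{1/2}.
\]
Symmetric Laplacians are admissible, with $\Lambda_\kappa=\kappa(0)\Lambda$.

\begin{lemma}\label{l:min}
Suppose that \eqref{e:H} holds, and let $\Lambda$ be a Laplacian indexed by $F$.
\begin{enumerate}
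\item If $\Lambda$ is admissible and $g\colon F\to H$, then the minimum of $Q^\nu_\Lambda(a)$ over
all $a_1,\dots,a_m\colon F\to H$ with $\sum_ka_k=g$ is attained and equals $\Lambda_\kappa[g]$.
\item If $\Lambda$ is not admissible, then there are $b_1,\dots,b_m\colon F\to\RR$ with
$\sum_kb_k=0$, $Q^\nu_\Lambda(b)\le0$ and $\sum_k\Lambda[b_k]>0$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{a:min}. \end{proof}

\section{Compositions}\label{s:main}

In this section,
\[
\boxed{\varnothing\ne D\subseteq X,\qquad T\colon D\to X,\qquad g=\Id-T,\qquad s=\Id+T.}
\]

\begin{definition}
Let $Y$ be a real Hilbert space, and let $R\colon X\oplus Y\to X\oplus Y$. Then $T$ is a
\emph{reduction} of $R$ if there is $w\colon D\to Y$ such that $R(x,w(x))=(Tx,w(x))$ for all
$x\in D$. It is a \emph{restriction} of $R$ if one can take $w=0$.
\end{definition}

\begin{remark}
If $R$ is conically nonexpansive, then $Tx$ does not depend on the choice of $w(x)$. Indeed,
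suppose that $R(x,w)=(y,w)$ and $R(x,w')=(y',w')$. The difference of the two displacements is
orthogonal to $(0,w-w')$, so $y=y'$ by cocoercivity of $\Id-R$. In particular, when $D=X$, the
fixed points of $T$ are the first components of the fixed points of $R$.
\end{remark}

A factorization requires $m$ inequalities of the form \eqref{e:int}, one for each factor. The
key observation is that, for reductions, it suffices to satisfy their sum with some slack.

\begin{proposition}\label{p:share}
Let $H$ be a Hilbert space containing $X$, let $a_1,\dots,a_m\colon D\to H$ satisfy
$\sum_ka_k=g$, and let $\varepsilon>0$. Suppose that
\begin{equation}\label{e:slack}
Q^{\nu+\varepsilon}_\Lambda(a)\le\Lambda[g,s]
\end{equation}
for every symmetric Laplacian on $D$. Then $T$ is a reduction of a composition \eqref{e:comp}.
If \eqref{e:slack} holds for every Laplacian on $D$, then the factors can be chosen of
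gradient type.
\end{proposition}
\begin{proof}
Set $u_k=\Id-\sum_{j\le k}a_j$, so that $u_0=\Id$ and $u_m=T$, and set
$p_k=u_{k-1}+u_k-\nu_ka_k$. Let $\Lambda$ satisfy \eqref{e:slack}, and write
$E_k=\Lambda[a_k,p_k]$ and $W=\sum_k\Lambda[a_k]\ge0$. Lemma~\ref{l:sum} gives
\begin{equation}\label{e:total}
\sum_kE_k\ge\varepsilon W.
\end{equation}
We add coordinates that distribute this total evenly among the factors. Fix $r>0$ with
$r^2\ge m(2+\max_k|\nu_k|)/\varepsilon$. For $0\le k\le m$ and $1\le j\le m$, set
\[
c_{k,j}=\tfrac km-\mathbf 1_{j\le k},\qquad
w_{k,j}=\tfrac r2\,p_j-\tfrac{c_{k,j}}{r}\,a_j,\qquad
U_k=(u_k,w_{k,1},\dots,w_{k,m})\colon D\to H^{m+1}.
\]
For $k\ge1$, put $d_{k,j}=c_{k,j}-c_{k-1,j}=\frac1m-\mathbf 1_{j=k}$. Then $|c_{k,j}|\le1$,
$|d_{k,j}|\le1$, and $w_{k-1,j}-w_{k,j}=d_{k,j}a_j/r$. With $A_k=U_{k-1}-U_k$, we obtain
\begin{align*}
\Lambda[A_k,\;U_{k-1}+U_k-\nu_kA_k]
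&=E_k+\sum_jd_{k,j}E_j-\frac1{r^2}\sum_jd_{k,j}(c_{k-1,j}+c_{k,j}+\nu_kd_{k,j})\Lambda[a_j]\\
&\ge\frac1m\sum_jE_j-\frac{2+|\nu_k|}{r^2}\,W\;\ge\;0,
\end{align*}
by \eqref{e:total}. The mappings $U_k$ do not depend on $\Lambda$. Hence Fact~\ref{f:int}
provides operators $R_k$ on $H^{m+1}$, of the required kind, with $R_k\circ U_{k-1}=U_k$.
Since $c_{0,j}=c_{m,j}=0$, we have $U_0(x)=(x,w(x))$ and $U_m(x)=(Tx,w(x))$, where
$w=\frac r2(p_1,\dots,p_m)$.
\end{proof}

\begin{theorem}[the composition law and its converse]\label{t:main}
Let $\alpha_1,\dots,\alpha_m>0$ be such that \eqref{e:H} holds. Consider the conditions
\begin{gather}
(\forall x,y\in D)\quad\norm{Tx-Ty}^2+\kappa(0)\norm{(\Id-T)x-(\Id-T)y}^2\le\norm{x-y}^2,
\label{e:P}\tag{P}\\
\Lambda[\Id-T,\;\Id+T]\ge\Lambda_\kappa[\Id-T]\quad\text{for every admissible Laplacian $\Lambda$ on $D$.}
\label{e:G}\tag{G}
\end{gather}
Then the following hold:
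\begin{enumerate}
\item If $T$ is a reduction of a composition \eqref{e:comp}, then \eqref{e:P} holds. If the
factors are of gradient type, then \eqref{e:G} holds.
\item Let $\alpha_k'>\alpha_k$ for all $k$. If \eqref{e:P} holds, then $T$ is a reduction of
$R_m\cdots R_1$ for some $\alpha_k'$-conically nonexpansive operators $R_k$. If \eqref{e:G}
holds, then these can be chosen of gradient type.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal L$ be the class of symmetric Laplacians in the general case, and the class of all
Laplacians in the gradient case. Condition \eqref{e:P} is \eqref{e:G} for edge Laplacians. So in
both cases the condition is that $\Lambda[g,s]\ge\Lambda_\kappa[g]$ for all admissible
$\Lambda\in\mathcal L$.

(i): Set $u_0(x)=(x,w(x))$, $u_k=R_k\circ u_{k-1}$ and $a_k=u_{k-1}-u_k$. Then
$\sum_ka_k=(g,0)$ and $u_0+u_m=(s,2w)$. For admissible $\Lambda\in\mathcal L$, Fact~\ref{f:int},
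Lemma~\ref{l:sum} and Lemma~\ref{l:min}(i) yield
$\Lambda[g,s]\ge Q^\nu_\Lambda(a)\ge\Lambda_\kappa[g]$.

(ii): Set $\nu_k'=(1-\alpha_k')/\alpha_k'<\nu_k$. Choose $\varepsilon>0$ such that
$\nu_k'+\varepsilon\le\nu_k-\varepsilon$ for all $k$ and $\nu-\varepsilon$ still satisfies
\eqref{e:H}. By a \emph{splitting over} $F\subseteq D$ we mean a tuple $a=(a_1,\dots,a_m)$ of
mappings from $F$ into a Hilbert space containing $X$, such that $\sum_ka_k=g$ on $F$. Put
\[
\ell_a(\Lambda)=Q^{\nu-\varepsilon}_\Lambda(a)-\Lambda[g,s].
\]
By Proposition~\ref{p:share}, applied to $\nu'$, it suffices to find a splitting over $D$ with
$\ell_a\le0$ on $\mathcal L$.

\textsc{Step 1: one Laplacian.} Let $\Lambda\in\mathcal L$ be indexed by $F$. We claim that some
splitting over $F$ has $\ell_a(\Lambda)\le0$. If $\Lambda$ is admissible, take the minimizer in
Lemma~\ref{l:min}(i). Otherwise take $b$ from Lemma~\ref{l:min}(ii). Then
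$Q^{\nu-\varepsilon}_\Lambda(b)<0$, so the splitting $a_k=(g/m,\,rb_k)$, with values in
$X\oplus\RR$, works for large $r$.

\textsc{Step 2: one finite set.} Fix a finite set $F\subseteq D$. The linear functionals
$\ell_a$, where $a$ ranges over the splittings over $F$, form a convex set. Indeed, let $a$ and
$a'$ take values in $H$ and $H'$, and let $\tau\in[0,1]$. Embed $X$ isometrically into
$H\oplus H'$ by $x\mapsto(\sqrt\tau\,x,\sqrt{1-\tau}\,x)$. Then
$(\sqrt\tau\,a,\sqrt{1-\tau}\,a')$ is a splitting whose functional is
$\tau\ell_a+(1-\tau)\ell_{a'}$.

The matrices in $\mathcal L$ that are indexed by $F$ and have trace at most $1$ form a compact
convex set. By the minimax theorem for a bilinear function on two convex sets, one of which is
compact \cite{Sion}, and by Step~1,
\[
\inf_a\sup_\Lambda\ell_a(\Lambda)=\sup_\Lambda\inf_a\ell_a(\Lambda)\le0.
\]
So for each $\delta\in\left]0,1\right]$ there is a splitting $a^{F,\delta}$ over $F$, with values
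in a space $H_{F,\delta}$, such that
\begin{equation}\label{e:approx}
\ell_{a^{F,\delta}}(\Lambda)\le\delta\operatorname{tr}\Lambda
\quad\text{for all $\Lambda\in\mathcal L$ on $F$.}
\end{equation}

\textsc{Step 3: all of $D$.} Fix $x_0\in D$, and consider only sets $F$ containing $x_0$. After
adding constants with sum zero, we may assume that $a_k^{F,\delta}(x_0)=g(x_0)/m$. Since
$\nu-\varepsilon$ satisfies \eqref{e:H}, there are $c,C>0$ with
\[
c\sum_k\sigma_k^2\le\sum_k(\nu_k-\varepsilon)\sigma_k^2+C\Big(\sum_k\sigma_k\Big)^2
\qquad(\sigma\in\RR^m).
\]
Apply this coordinatewise, and use \eqref{e:approx} for the edge Laplacian of $\{x,x_0\}$. For
$x\in F$, this gives
\[
c\sum_k\norm{a_k^{F,\delta}(x)-a_k^{F,\delta}(x_0)}^2\le\norm{x-x_0}^2+2+C\norm{g(x)-g(x_0)}^2.
\]
Thus $a_k^{F,\delta}(x)$, taken to be $0$ when $x\notin F$, is bounded in $(F,\delta)$ for each
$x\in D$.

Direct the pairs $(F,\delta)$ by increasing $F$ and decreasing $\delta$, and fix an ultrafilter
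containing all tails. The ultraproduct $H$ of the spaces $H_{F,\delta}$ is a Hilbert space whose
inner product is the limit of the inner products along the ultrafilter. It contains $X$ as the
constant families. Let $a_k(x)\in H$ be the class of $(a_k^{F,\delta}(x))_{F,\delta}$. Then $a$ is
a splitting over $D$, and passing to the limit in \eqref{e:approx} gives $\ell_a\le0$ on
$\mathcal L$.
\end{proof}

The strict inequalities $\alpha_k'>\alpha_k$ cannot be replaced by equalities.

\begin{example}
Let $m=2$, $\alpha_1=\alpha_2=\frac12$ and $T=-\frac13\Id$. Then $\kappa(0)=\frac12$, and
\eqref{e:P} holds with equality. Suppose that $T$ is a reduction of $R_2R_1$ with both factors
firmly nonexpansive. Fix $x\ne y$, and write $\Delta u=u(x)-u(y)$. Equality in the proof of
Theorem~\ref{t:main}(i) forces $\Delta a_1=\Delta a_2=d:=(\Delta g/2,0)$ and
$\scal d{\Delta u_1}=\scal d{\Delta u_2}=0$. Subtracting gives $d=0$, which is false.
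\end{example}

Apart from its boundary, \eqref{e:H} describes the whole range in which there is a composition law.

\begin{proposition}\label{p:all}
Suppose that $\sum_k\nu_k\sigma_k^2<0$ for some $\sigma\in\RR^m$ with $\sum_k\sigma_k=0$. Then
every Lipschitz continuous $T$ is a reduction of a composition \eqref{e:comp} with factors of
gradient type.
\end{proposition}
\begin{proof}
Choose $\varepsilon>0$ with $\eta:=-\sum_k(\nu_k+\varepsilon)\sigma_k^2>0$. Let $b_1=\Id$,
$b_m=-T$, and $b_k=0$ otherwise, and set $a_k=(b_k,r\sigma_k\Id)$. Since
$\Lambda[g,s]=\Lambda[\Id]-\Lambda[T]+2K[\Id,T]$, the skew terms cancel in
\[
\Lambda[g,s]-Q^{\nu+\varepsilon}_\Lambda(a)
=(1-\nu_1-\varepsilon+\eta r^2)\Lambda[\Id]-(1+\nu_m+\varepsilon)\Lambda[T].
\]
By \eqref{e:lap}, this is nonnegative for all $\Lambda$ once $r$ is large. Now apply
Proposition~\ref{p:share}.
\end{proof}

\section{Applications to special cases}\label{s:special}

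We begin with the converse of \cite[Theorem~4.7]{GM}, with the scaling factors there set to $1$.

\begin{corollary}
Suppose that $\alpha_k<1$ for all $k$ other than some index $r$. Define $\overline\alpha$ by
\eqref{e:known} with the term $k=r$ omitted, and suppose that $\alpha_r\overline\alpha<1$. Define
$\alpha$ by \eqref{e:known}, with $\alpha=1$ if $\alpha_r=1$. Then every reduction of a composition
\eqref{e:comp} is $\alpha$-conically nonexpansive. Conversely, if $0<\widetilde\alpha<\alpha$, then
every $\widetilde\alpha$-conically nonexpansive operator is such a reduction.
\end{corollary}
\begin{proof}
Let $\sigma\ne0$ have sum zero. If $\sigma_r=0$, then clearly $\sum_k\nu_k\sigma_k^2>0$.
Otherwise, the Cauchy--Schwarz inequality and $\alpha_r\overline\alpha<1$ give
$\sum_k\nu_k\sigma_k^2\ge(1/\overline\alpha+1/\alpha_r-2)\sigma_r^2>0$. So \eqref{e:H} holds.
Moreover $\kappa(0)=(1-\alpha)/\alpha$, and \eqref{e:P} says that $T$ is $\alpha$-conically
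nonexpansive. For the converse, an $\widetilde\alpha$-conically nonexpansive operator satisfies
\eqref{e:P} for the parameters $\nu+\varepsilon$ when $\varepsilon>0$ is small. Apply
Theorem~\ref{t:main}(ii) to those parameters.
\end{proof}

\begin{example}[forward-backward and Douglas--Rachford operators]
Let $m=2$. Then \eqref{e:H} reads $\nu_1+\nu_2>0$. In this case every Laplacian is admissible,
$\kappa(t)=(\nu_1\nu_2-t^2)/(\nu_1+\nu_2)$, and \eqref{e:G} becomes
\[
(\nu_1+\nu_2)\,\Lambda[\Id-T,\;\Id+T]\ge(\nu_1\nu_2S-K^{\top}S^{\dagger}K)[\Id-T].
\]
The proximal gradient operator for convex functions, with a $\beta$-Lipschitz gradient and step
$\gamma$, has $\nu=(2/(\gamma\beta)-1,\,1)$. Here \eqref{e:H} holds for every $\gamma>0$.

Next, let $A$ and $B$ be the subdifferentials of a $\mu$-strongly convex and an
$\omega$-hypoconvex function, and let $\gamma\omega<1$. By \cite[Proposition~2.16]{GM},
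$R_{\gamma B}R_{\gamma A}=(R_{\gamma B}\circ(-\Id))(-R_{\gamma A})$ has
$\nu=(\gamma\mu,-\gamma\omega)$. Thus \eqref{e:H} is the assumption $\mu>\omega$ of
\cite[Section~5]{GM}, while Proposition~\ref{p:all} applies when $\mu<\omega$.
\end{example}

Now let all $\nu_k$ equal one number $\nu_0>0$, and let $m\ge3$. With $\varphi=\arctan(t/\nu_0)$,
we have $\vartheta(t)=m\varphi$ and $\kappa(t)=\nu_0\tan\varphi\cot(m\varphi)$. Since
$\tan(m\varphi)\ge m\tan\varphi$ when $m\varphi<\pi/2$, we obtain
\begin{equation}\label{e:equal}
\text{$\Lambda$ is admissible}\iff\tan\angle\Lambda<\nu_0\tan(\pi/m)
\quad\Longrightarrow\quad\Lambda_\kappa[\,\cdot\,]\le\tfrac{\nu_0}m\,\Lambda[\,\cdot\,].
\end{equation}
Proximal mappings correspond to $\nu_0=1$.

Recall that $T\colon X\to X$ is nonexpansive if and only if $T=R_M$ with $M$ maximally monotone,
and averaged if and only if $M$ is, in addition, cocoercive. The next theorem extends this
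correspondence.

\begin{theorem}[compositions of proximal mappings]\label{t:finite}
Let $T\colon X\to X$. The following are equivalent:
\begin{enumerate}
\item $T$ is a reduction of a finite composition of proximal mappings.
\item $T=R_M$, where $M\colon X\to X$ is Lipschitz continuous and $\theta$-cyclically monotone for
some $\theta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The relation $T=R_M$ means that $x\mapsto\frac12(s(x),g(x))$ is a bijection from $X$ onto the
graph of $M$. We use it to transfer Laplacians between these two sets.

(i)$\Rightarrow$(ii): By inserting identities, assume that there are $m\ge3$ factors. By
\eqref{e:P}, $T$ is averaged. Hence $\Id+T$ is strongly monotone and continuous, and therefore
bijective. So $M$ is single-valued with full domain. Condition \eqref{e:P} also says that $M$ is
$\frac1m$-cocoercive, hence Lipschitz continuous. If $\angle\Lambda\le\pi/(2m)$, then
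$\Lambda_\kappa$ is positive semidefinite, and \eqref{e:G} gives $\Lambda[g,s]\ge0$. Thus we may
take $\theta=\pi/(2m)$.

(ii)$\Rightarrow$(i): By Lemma~\ref{l:BH}, $\Lambda[g,s]\ge c\,\Lambda[g]$ whenever
$\angle\Lambda\le\theta/2$. Choose $m\ge3$ with $2\tan(\pi/m)\le\tan(\theta/2)$ and $2/m\le c$. By
\eqref{e:equal}, condition \eqref{e:G} holds for $\nu_0=2$, that is, for $\alpha_k=\frac13$. Apply
Theorem~\ref{t:main}(ii) with $\alpha_k'=\frac12$.
\end{proof}

\begin{theorem}[the critical angle]\label{t:count}
Let $B\colon X\rightrightarrows X$ be maximally monotone, and let $m\ge3$.
\begin{enumerate}
\item If $B$ is $\theta$-cyclically monotone for some $\theta>\pi/m$, then, for every $\gamma>0$,
$J_{\gamma B}$ is a reduction of a composition of $m$ proximal mappings.
\item If $J_{\gamma B}$ is such a reduction for every $\gamma>0$, then $B$ is
$(\pi/m)$-cyclically monotone.
\end{enumerate}
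\end{theorem}
\begin{proof}
Let $T=J_{\gamma B}$, and parametrize $X$ by $x=p+\gamma b$ with $b\in Bp$. Then $g=\gamma b$ and
$\Lambda[g,s]=2\gamma\Lambda[b,p]+\Lambda[g]$.

(i): Choose $\nu_0\in\left]1,m\right]$ with $\nu_0\tan(\pi/m)\le\tan\theta$. By \eqref{e:equal},
condition \eqref{e:G} holds for $\nu_0$. Apply Theorem~\ref{t:main}(ii) with $\alpha_k'=\frac12$.

(ii): If $\angle\Lambda<\pi/m$, then \eqref{e:G} gives
$2\Lambda[b,p]\ge\gamma(\Lambda_\kappa[b]-\Lambda[b])$. Let $\gamma\downarrow0$. If
$\angle\Lambda=\pi/m$, apply this to the Laplacians $S+\tau K$ and let $\tau\uparrow1$.
\end{proof}

\section{Application to proximal and projection algorithms}\label{s:restr}

When $T$ is a restriction of $R$, iterating $R$ from a point of $X$ reproduces the iteration of
$T$. The next theorem therefore realizes general fixed-point iterations as cyclic resolvent,
proximal or projection methods. In this section,
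\[
\boxed{m\ge3\quad\text{and}\quad L_m=\cos^m(\pi/m).}
\]
Note that $L_3=\frac18$, $L_4=\frac14$, and $L_m=1-\pi^2/(2m)+O(m^{-2})$.

\begin{theorem}\label{t:restr}
Let $T\colon X\to X$, and let $D\subseteq X$ be nonempty and bounded.
\begin{enumerate}
\item If $T$ is $\alpha$-averaged with $2\alpha-1\le L_m$, then $T$ is a restriction of a
composition of $m$ firmly nonexpansive operators on $X^2$.
\item If $T$ is $L_m$-Lipschitz continuous, then $T$ is a restriction of a composition of $m$
proximal mappings on $X^2$.
\item If $T$ is $L$-Lipschitz continuous with $L<L_m$, then $T|_D$ is a restriction of
$P_{C_m}\cdots P_{C_1}$ for some bounded closed convex sets $C_k\subseteq X^2\oplus\RR^2$.
\item The constant $L_m$ is optimal in \textup{(i)--(iii)}. If $L>L_m$, then $-L\Id$ is not a
restriction of a composition of $m$ firmly nonexpansive operators on any Hilbert space, even when
its domain is reduced to two points.
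\end{enumerate}
\end{theorem}
\begin{proof}
Identify $X^2$ with $X+iX$, keeping the real inner product. Set
\[
\rho=\cos(\pi/m),\qquad\tau=\tan(\pi/m),\qquad\theta_k=k\pi/m,\qquad c_k=\rho^ke^{i\theta_k}.
\]
Then $c_0=1$, $c_m=-L_m$, and $c_{k-1}-c_k=-i\tau c_k$. In each construction we write
$a_k=u_{k-1}-u_k$, and $\Delta u=u(y)-u(x)$.

(i): We may assume that $2\alpha-1=L_m$. Write $T=(1-\alpha)\Id+\alpha N$, and set
$p=\frac12(\Id+N)$ and $q=\frac12(\Id-N)$. Then $\scal{\Delta p}{\Delta q}\ge0$. The mappings
$u_k=p+c_kq$ satisfy $u_0=\Id$, $u_m=T$, and
\[
\scal{\Delta a_k}{\Delta u_k}=\tau\,(\im c_k)\scal{\Delta p}{\Delta q}\ge0.
\]
Apply Fact~\ref{f:int}, with $\nu=1$, to each pair $(u_{k-1},u_k)$.

(ii): Write $T=L_mN$, and set $n=\lfloor m/2\rfloor$, so that
$0<\theta_n\le\pi/2<\theta_{n+1}<\pi$. Put $\eta=-\cos\theta_n\cos\theta_{n+1}\ge0$. Then
$\sin\theta_n\sin\theta_{n+1}=\rho+\eta$, and
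\[
G=\frac{\eta\Id-\rho N}{\rho+\eta}
\]
is nonexpansive. Define
\[
u_k=(\re c_k)\Id+i(\im c_k)G\quad(0\le k\le n),\qquad u_k=-c_kN\quad(n<k\le m).
\]
Then $u_0=\Id$ and $u_m=T$. For $1\le k\le n$ we have
$a_k=\tau\big((\im c_k)\Id-i(\re c_k)G\big)$. Hence
\[
\scal{a_k(x)}{u_k(y)}=\beta_k\big(\scal xy-\scal{Gx}{Gy}\big),\qquad
\beta_k=\tau\,\re c_k\,\im c_k\ge0.
\]
With $f_k(x)=\frac{\beta_k}2(\norm x^2-\norm{Gx}^2)$, this gives
\begin{equation}\label{e:pot}
\scal{a_k(x)}{\Delta u_k}=\Delta f_k-\tfrac{\beta_k}2\big(\norm{x-y}^2-\norm{Gx-Gy}^2\big)
\le\Delta f_k.
\end{equation}
Summing \eqref{e:pot} around cycles shows that $\{(u_k(x),a_k(x))\mid x\in X\}$ is cyclically
monotone. By Fact~\ref{f:int}, some proximal mapping sends $u_{k-1}$ to $u_k$.

For $k>n$, the linear projection onto the subspace $e^{i\theta_k}X$ sends $u_{k-1}$ to $u_k$. This
is clear for $k>n+1$. For $k=n+1$, the projection of $u_n$ is
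$\rho^ne^{i\theta_{n+1}}(-\eta\Id+(\rho+\eta)G)=-c_{n+1}N$.

(iii): Keep the mappings from (ii). Now $G$ is a Banach contraction, and each $f_k$ is bounded and
Lipschitz continuous on $D$. For large $r$, set $h_k=\sqrt{r^2+2f_k}$ on $D$ when $1\le k\le n$,
and $h_k=0$ otherwise. Let $e_0,e_1,\dots$ alternate between the two standard basis vectors of
$\RR^2$, and set $U_k=(u_k,h_ke_k)$. For $1\le k\le n$, we have
$h_k(x)\Delta h_k=\Delta f_k-\frac12(\Delta h_k)^2$. Since $e_{k-1}\perp e_k$, \eqref{e:pot} yields
\[
\scal{U_{k-1}(x)-U_k(x)}{U_k(y)-U_k(x)}
=\tfrac12(\Delta h_k)^2-\tfrac{\beta_k}2\big(\norm{x-y}^2-\norm{Gx-Gy}^2\big).
\]
The Lipschitz constant of $h_k$ tends to $0$ as $r\to\infty$, and $h_k$ is constant if
$\beta_k=0$. So the right side is nonpositive on $D\times D$ for large $r$. For $k>n$, the left
side is zero. Thus $U_k=P_{C_k}\circ U_{k-1}$ on $D$, where $C_k$ is the closed convex hull of
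$U_k(D)$.

(iv): Suppose that such a composition exists. Let $d_k$ be the difference of the images of the two
points after $k$ factors. Then $d_m=-Ld_0$, so no $d_k$ vanishes. Let $\varphi_k$ be the angle
between $d_{k-1}$ and $d_k$. Firm nonexpansiveness gives $\varphi_k<\pi/2$ and
$\norm{d_k}\le\norm{d_{k-1}}\cos\varphi_k$. The triangle inequality for angles gives
$\sum_k\varphi_k\ge\pi$. Since $\log\cos$ is concave and decreasing on $\left[0,\pi/2\right[$, we
get $L\le\prod_k\cos\varphi_k\le L_m$, a contradiction. This also shows the optimality in (i),
because $-L\Id$ is $\frac{1+L}2$-averaged for $L<1$.
\end{proof}

\begin{corollary}
Let $T\colon X\to X$.
\begin{enumerate}
\item $T$ is a restriction of a finite composition of firmly nonexpansive operators if and only if
$T$ is averaged.
\item Suppose that $X$ is infinite-dimensional. Then $T$ is nonexpansive if and only if it can be
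approximated, uniformly on each compact set, by finite compositions of projections onto closed
convex subsets of $X$ itself.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Combine Theorem~\ref{t:main}(i) with Theorem~\ref{t:restr}(i) and $L_m\to1$.

(ii): Limits of nonexpansive operators are nonexpansive. For the converse, by equicontinuity it
suffices to approximate $T$ on a finite set $D$. Let $E\ne\{0\}$ be a finite-dimensional subspace
containing $D\cup T(D)$. Apply Theorem~\ref{t:restr}(iii) to $(1-\varepsilon)P_ET$ on $E$, and
extend the inclusion $E\subseteq X$ to a linear isometry from $E^2\oplus\RR^2$ into $X$.
\end{proof}

For proximal factors, restrictions and reductions are different classes. In particular, $w$ cannot
be dispensed with in Theorems~\ref{t:finite} and~\ref{t:count}.

\begin{example}\label{ex:rays}
Let $X=\RR^2=\mathbb C$, let $N_C$ be the normal cone operator of the closed unit disc, let
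$\varphi\in\left]0,\pi/6\right[$, and set $B=(e^{i\varphi}\Id+N_C)^{-1}$. Then $J_B$ is a reduction
of a composition of three proximal mappings, but it is not a restriction of any finite composition
of proximal mappings.
\end{example}
\begin{proof}
We have $e^{i\varphi}=1/\cos\varphi+(\tan\varphi)\,ie^{i\varphi}$. By Example~\ref{ex:IN}, the
maximally monotone operator $B$ is $(\pi/2-\varphi)$-cyclically monotone, so
Theorem~\ref{t:count}(i) applies with $m=3$.

Set $\zeta=1+e^{i\varphi}$, and let $\Omega$ be the union of the rays
$\Omega_t=\{(\zeta+r)e^{it}\mid r\ge0\}$, $t\in\RR$. On $\Omega_t$, the displacement
$\Id-J_B=J_{B^{-1}}$ equals $e^{it}$. Suppose that $J_B$ is a restriction of a composition of
proximal mappings $R_k$, with intermediate mappings $u_k$ and displacements $a_k=u_{k-1}-u_k$.
Since
\[
\sum_k\norm{a_k(x)-a_k(y)}^2\le\norm{x-y}^2-\norm{J_Bx-J_By}^2,
\]
each $a_k$ is constant on each ray. We show by induction that $a_k$ is constant on $\Omega$. This is
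a contradiction, because $\sum_ka_k$ is not.

Assume that $u_{k-1}(x)=x+v$ on $\Omega$ for a fixed vector $v$. The operator
$G(x)=P_X(\Id-R_k)(x+v)$ is the Lipschitz continuous gradient of a convex function on $X$. It has a
constant value $\gamma(t)$ on $\Omega_t$, and $\gamma$ is Lipschitz continuous and periodic.
Monotonicity of $G$, with $r\to\infty$, gives $\scal{\gamma(t)-\gamma(t')}{e^{it}}\ge0$ for all
$t'$. Hence $\dot\gamma(t)=\psi(t)\,ie^{it}$ almost everywhere, with $\psi$ real. Monotonicity along
the circle $t\mapsto\zeta e^{it}$ gives $\psi\re\zeta\ge0$, so $\psi\ge0$. A gradient has zero
circulation around this circle. Therefore
\[
0=\int_0^{2\pi}\scal{\gamma(t)}{i\zeta e^{it}}\,dt
=-\int_0^{2\pi}\scal{\dot\gamma(t)}{\zeta e^{it}}\,dt=-\sin\varphi\int_0^{2\pi}\psi(t)\,dt.
\]
Thus $\gamma$ is constant. For $x,y\in\Omega$, firm nonexpansiveness of $\Id-R_k$ now gives
$\norm{a_k(x)-a_k(y)}^2\le\scal{Gx-Gy}{x-y}=0$.
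\end{proof}

\begin{remark}
Two questions are not settled here. One is an intrinsic description of the restrictions of
compositions of proximal mappings. This class contains all Banach contractions and, by
Example~\ref{ex:rays}, is strictly smaller than the class in Theorem~\ref{t:finite}. The other is
exact factorization on $X$ itself, with no auxiliary variables.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{l:BH}}\label{a:BH}

Let $L>0$ be a Lipschitz constant of $M$. Choose $\varepsilon\in\left]0,\frac12\right]$ with
\[
\frac{\tan(\theta/2)+\sqrt2\,\varepsilon}{1-\sqrt2\,\varepsilon}\le\tan\theta.
\]
Let $\Lambda$ be indexed by $F$, with $\angle\Lambda\le\theta/2$. For each ordered pair $x\ne y$ in
$F$, add a new index $z=z(x,y)$, and define $\Lambda'$ by
\[
\Lambda'[u,v]=\Lambda[u,v]
+\sum_{x\ne y}\lambda_{xy}\scal{u(z)-u(y)+\varepsilon(u(y)-u(x))}{v(z)-v(y)}.
\]
This form vanishes when $u$ or $v$ is constant. Its off-diagonal entries are
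$-(1-\varepsilon)\lambda_{xy}$ at $(x,y)$ and $(y,z)$, $-\varepsilon\lambda_{xy}$ at $(x,z)$,
$-\lambda_{xy}$ at $(z,y)$, and zero elsewhere. So $\Lambda'$ is a Laplacian.

For real-valued $u$, set $|u|^2=\Lambda[u]+\sum_{x\ne y}\lambda_{xy}(u(z)-u(y))^2$. By
\eqref{e:lap} and the Cauchy--Schwarz inequality, the terms of $\Lambda'[u,v]$ containing
$\varepsilon$ sum to at most $\sqrt2\,\varepsilon|u||v|$ in absolute value. Hence
$\Lambda'[u]\ge(1-\sqrt2\,\varepsilon)|u|^2$, and the skew part of $\Lambda'$ is bounded by
$(\tan(\theta/2)+\sqrt2\,\varepsilon)|u||v|$. Therefore $\angle\Lambda'\le\theta$.

Place the index $z(x,y)$ at the point $y-\frac{\varepsilon}{2L}(My-Mx)$. Using
$\scal{Mz-My}{z-y}\le L\norm{z-y}^2$, we get
\[
0\le\Lambda'[M,\Id]\le\Lambda[M,\Id]-\frac{\varepsilon^2}{4L}\sum_{x\ne y}\lambda_{xy}\norm{Mx-My}^2
=\Lambda[M,\Id]-\frac{\varepsilon^2}{2L}\Lambda[M].
\]
So we may take $c=\varepsilon^2/(2L)$. \qed

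\section{Proof of Lemma~\ref{l:min}}\label{a:min}

Choose an orthonormal basis of $\operatorname{ran}S$ consisting of vectors $e_\ell\in\ker Z$ and of
pairs $(e_\ell,f_\ell)$ with $Ze_\ell=t_\ell f_\ell$, $Zf_\ell=-t_\ell e_\ell$ and $t_\ell>0$. For
the unpaired vectors, put $f_\ell=0$ and $t_\ell=0$. For $u\colon F\to H$, set
\[
\widehat u(\ell)=e_\ell^{\top}S^{1/2}u+i\,f_\ell^{\top}S^{1/2}u\in H+iH.
\]
These coefficients can be prescribed freely, in $H+iH$ when $t_\ell>0$ and in $H$ when $t_\ell=0$.
In this appendix, $H+iH$ carries the complex inner product that is conjugate-linear in its first
argument. Since $Z=\sum_\ell t_\ell(f_\ell e_\ell^{\top}-e_\ell f_\ell^{\top})$, we have
\[
\Lambda[u]=\sum_\ell\norm{\widehat u(\ell)}^2,\qquad
K[u,v]=\sum_\ell t_\ell\im\scal{\widehat v(\ell)}{\widehat u(\ell)}.
\]
If $\Lambda$ is admissible, then also
$\Lambda_\kappa[u]=\sum_\ell\kappa(t_\ell)\norm{\widehat u(\ell)}^2$. By \eqref{e:Q},
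\[
Q^\nu_\Lambda(a)=\sum_\ell q_{t_\ell}\big(\widehat a_1(\ell),\dots,\widehat a_m(\ell)\big),
\qquad q_t(z)=\sum_k\nu_k\norm{z_k}^2+2t\sum_{j<k}\im\scal{z_j}{z_k}.
\]

(i): We claim that $\min\{q_t(z)\mid\sum_kz_k=\xi\}=\kappa(t)\norm\xi^2$ if $t=0$ or
$\vartheta(t)<\pi$. For $t=0$, apply the definition of $\kappa(0)$ coordinatewise. For $t>0$, we use
induction on the number of variables. The case of one variable is trivial. With
$y=z_1+\dots+z_{m-1}$,
\begin{equation}\label{e:rec}
q_t(z_1,\dots,z_m)=q_t(z_1,\dots,z_{m-1})+\nu_m\norm{z_m}^2+2t\im\scal y{z_m}.
\end{equation}
Set $\phi=\sum_{k<m}\arccot(\nu_k/t)$ and $\chi=\arccot(\nu_m/t)$, so that $\phi+\chi<\pi$. By the
inductive hypothesis, the minimum of \eqref{e:rec} for fixed $y$ and $z_m$ is $t$ times the left
side of the identity
\begin{multline*}
\cot\phi\,\norm y^2+\cot\chi\,\norm{z_m}^2+2\im\scal y{z_m}\\
=\cot(\phi+\chi)\norm{y+z_m}^2
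+\frac{\norm{(\sin\chi)\,y-e^{i(\phi+\chi)}(\sin\phi)\,z_m}^2}{\sin\phi\,\sin\chi\,\sin(\phi+\chi)},
\end{multline*}
which is verified by expansion. The last term is nonnegative. It vanishes for a suitable pair with
$y+z_m=\xi$, since $\sin\chi+e^{i(\phi+\chi)}\sin\phi\ne0$. This proves the claim, and hence
$Q^\nu_\Lambda(a)\ge\Lambda_\kappa[g]$. For equality, choose $a_1,\dots,a_{m-1}$ with the minimizing
coefficients and set $a_m=g-\sum_{k<m}a_k$.

(ii): Fix $\ell$ such that $t=t_\ell>0$ and $\vartheta(t)\ge\pi$. Let $n\ge2$ be the first index with
$\sum_{k\le n}\arccot(\nu_k/t)\ge\pi$. Set $\phi=\sum_{k<n}\arccot(\nu_k/t)<\pi$ and
$\chi=\arccot(\nu_n/t)$. By the claim, there are $z_1,\dots,z_{n-1}\in\mathbb C$ with sum $1$ and
$q_t(z_1,\dots,z_{n-1})=t\cot\phi$. Put $z_n=-1$, and $z_k=0$ for $k>n$. Then $\sum_kz_k=0$ and, by
\eqref{e:rec},
\[
q_t(z)=t(\cot\phi+\cot\chi)=\frac{t\sin(\phi+\chi)}{\sin\phi\,\sin\chi}\le0.
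\]
The functions $b_k=(S^{\dagger})^{1/2}\big((\re z_k)e_\ell+(\im z_k)f_\ell\big)$ have the required
properties. \qed

\end{document}
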